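# MAXIMUM SHAPE BIAS OF THE PROJECTION PURSUIT ESTIMATORS FOR DISPERSION MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Chen construct a robust dispersion matrix by successively maximizing, or successively minimizing, a robust scale over orthogonal directions. Neither estimator is affinely equivariant. This paper asks how large their shape bias can be in the least favorable coordinates. The model is a centered elliptic distribution in dimension $p\ge2$ with positive marginal density. The scale is an M-scale with a Lipschitz score that is constant outside an interval, such as Huber's, and the contamination fraction is positive and below its breakdown point.

The maximizing procedure, and the average of the two procedures, have infinite worst-case bias. For the minimizing procedure the maximum of a likelihood measure of shape bias is exactly $\gamma-(\gamma-1)/p$, where $\gamma>1$ is the ratio of the largest to the smallest contaminated squared scale. Its maximum condition-number bias is of exact order $\gamma^p$.

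Sphering the data and repeating the procedure does not rescue the first two estimators. For a fixed marginal law and a fixed number $r$ of minimizing passes, the maximum condition-number bias is $\exp(\Theta(p^{1/r}))$. It is at least linear in $p$ for every number of passes.

## 1. Introduction

The projection pursuit (PP) estimators of Li and Chen [9], [10] have a breakdown point that does not fall with the dimension. They come in a maximizing form, a minimizing form and an average of the two, and all three are orthogonally equivariant and consistent at elliptic densities. Li and Chen suggest using them in robust Mahalanobis distances. Such distances require a small relative error in every direction, whatever the units of the variables. Since the estimators depend on the coordinates, we ask what they guarantee when the coordinates are unfavorable.

Let $\rho$ be even, Lipschitz and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho=1$ on $[k,\infty)$. The M-scale $S$ of a univariate law $P$ solves $\int\rho(x/S)\,dP(x)=b$, where $0<b<1$. Huber's choice is $\rho(t)=\min(t^2/k^2,1)$. Let $Z$ be spherical in $R^p$, $p\ge2$, and suppose that its one-dimensional marginal $G$ has an everywhere positive density. Write $F_\Sigma$ for the law of $\Sigma^{1/2}Z$, and consider

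$$F=(1-\varepsilon)F_\Sigma+\varepsilon H,\qquad \Sigma\succ0,\quad 0<\varepsilon<\min(b,1-b). \tag{1.1}$$

These assumptions hold throughout, and the center is known. When $p$ varies, $G$ is held fixed, as in the normal and Student families.

For $X\sim F$, let $f(a)$ be the squared M-scale of $a^TX$. A MINIMIZING PASS from a matrix $V\succ0$ chooses $a_1,\dots,a_p$ in turn, with $a_i$ minimizing $f$ on

$$\{a:\ a^TVa=1,\quad a^TVa_j=0\ \text{ for } j<i\}. \tag{1.2}$$

Put $A=(a_1,\dots,a_p)$, $d_i=f(a_i)$ and $D=\operatorname{diag}(d_i)$. The output is $V'=VADA^TV$, so that

$$A^TVA=I,\qquad A^TV'A=D. \tag{1.3}$$

A maximizing pass uses maxima instead. An average pass returns the mean of the two outputs. Multiplying $V$ by a positive constant does not change the output.

One pass from $V=I$ gives the estimators $\hat\Sigma_m$, $\hat\Sigma_M$ and $\hat\Sigma_A$ of [9]. A pass from a general $V$ amounts to sphering the data with $V$, applying the estimator and transforming back. This is a natural remedy for lack of affine equivariance (compare [4]). Starting from $I$ and feeding each output to the next pass, we obtain after $r$ passes the estimators $\hat\Sigma_m^{(r)}$, $\hat\Sigma_M^{(r)}$ and $\hat\Sigma_A^{(r)}$.

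For a matrix $C$ with positive eigenvalues, put

$$\kappa(C)=\frac{\lambda_{\max}(C)}{\lambda_{\min}(C)},\qquad \varphi(C)=\frac{\operatorname{tr}C}{p\,(\det C)^{1/p}} .$$

The MAXIMUM SHAPE BIASES of a functional $\hat\Sigma$ are

$$K(\hat\Sigma)=\sup\kappa(\hat\Sigma(F)^{-1}\Sigma),\qquad L(\hat\Sigma)=\sup\varphi(\hat\Sigma(F)^{-1}\Sigma),$$

with suprema over $\Sigma$, $H$ and all versions of the estimator. Our lower bounds hold however ties are broken. The number $\frac p2\log\varphi(V^{-1}\Sigma)$ is the minimum over $c>0$ of the Kullback–Leibler divergence $\mathrm{KL}(N(0,\Sigma)\,\|\,N(0,cV))$. Thus $L$ describes an average distortion of Mahalanobis distances, and $K$ the worst distortion.

Maximum biases are known for several affinely equivariant estimators, for which the supremum over $\Sigma$ is superfluous. These include M-estimators [1], the projection estimators of [12] and the deepest scatter matrix [2]. For the Li–Chen method, asymptotic distributions and influence functions are given in [6] and [5], and Patak [16] examines bias in the directions and sizes of the components. Jambulapati et al. [7] study deflation with approximate top eigenvectors. They show that a guarantee on explained variance is preserved, whereas one on angles can be lost for ill-conditioned matrices. The closest antecedent of our question is a remark in Section 5 of [9]: the minimizing procedure reports an exact degeneracy, which the maximizing procedure may miss. We know of no earlier determination of $K$ or $L$ for these estimators.

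Section 2 studies the index $f$ and defines a constant $\gamma>1$ that does not depend on $p$. Section 3 proves that $K=L=\infty$ for the maximizing and average procedures, with any number of passes. Section 4 finds $L(\hat\Sigma_m)$ exactly and shows that $K(\hat\Sigma_m)$ is of order $\gamma^p$. Section 5 proves that $\log K(\hat\Sigma_m^{(r)})$ is of order $p^{1/r}$ for fixed $r$, and gives bounds valid for all $r$. Section 6 contains comments.

## 2. The Projection Index under Contamination

Put $g(s)=\int\rho(x/s)\,dG(x)$. This function decreases from 1 to 0 on $(0,\infty)$. The decrease is strict, because for $s<s'$ the continuous functions $\rho(x/s)\ge\rho(x/s')$ are not identical and $G$ has a positive density. Also, $g$ is Lipschitz in $\log s$, because $t\rho'(t)$ is bounded.

For $0\le w\le1$, define $v(w)$ by

$$(1-\varepsilon)\,g\big(\sqrt{v(w)}\big)+\varepsilon(1-w)=b .$$

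This is the squared scale of a contaminated $G$ when a fraction $w$ of the contamination is at zero and the rest is at infinity. The function $v$ is positive, continuous and strictly decreasing. Put

$$u=v(0),\qquad \ell=v(1),\qquad \gamma=u/\ell,\qquad \sigma(a)^2=a^T\Sigma a .$$

The first lemma is the familiar bias bound for M-scales (see [14]).

**LEMMA 2.1.** Under (1.1), $f$ is uniquely defined and continuous on $a\neq0$, and

$$\ell\,\sigma(a)^2\le f(a)\le u\,\sigma(a)^2. \tag{2.1}$$

*Proof.* The number $s=\sqrt{f(a)}$ solves

$$(1-\varepsilon)\,g(s/\sigma(a))+\varepsilon\int\rho(a^Tx/s)\,dH(x)=b. \tag{2.2}$$

The left side is continuous in $(a,s)$ and strictly decreasing in $s$. It is at least $b$ at $s=\sqrt\ell\,\sigma(a)$ and at most $b$ at $s=\sqrt u\,\sigma(a)$. ∎

Examples are easiest to compute when the contamination is at infinity. For a finitely supported probability $\nu$ on $R^p$, put

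$$w(a)=\nu\{y:a^Ty=0\},\qquad f_\nu(a)=v(w(a))\,\sigma(a)^2 .$$

This index is discontinuous, and a small error in one direction could change all the later ones. We therefore need a proper distribution that reproduces its minimizers exactly. Let $H_R$ be the law of $RWY$, where $Y\sim\nu$ and $W$ is independent of $Y$ with $P(W>x)=1/x$ for $x\ge1$. Let $f_R$ be the index of (1.1) with $H=H_R$.

**LEMMA 2.2.** Let $E\ne\{0\}$ be a subspace, $V\succ0$ and $\Omega=\{a\in E:a^TVa=1\}$. For all large $R$, the functions $f_R$ and $f_\nu$ have the same minimum and the same minimizers on $\Omega$.

*Proof.* Being lower semicontinuous, $f_\nu$ attains a minimum $s^2>0$ on $\Omega$. Put $\Gamma(a)=(1-\varepsilon)g(s/\sigma(a))$, which is Lipschitz on $\Omega$, and

$$\Psi_R(a)=\Gamma(a)+\varepsilon\,\mathrm E\rho(RWa^TY/s),\qquad \Psi(a)=\Gamma(a)+\varepsilon(1-w(a)).$$

The signs of $\Psi_R-b$ and $\Psi-b$ are those of $f_R-s^2$ and $f_\nu-s^2$. In particular $\Psi\ge b$ on $\Omega$. Clearly $\Psi_R\le\Psi$.

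Given $a\in\Omega$, let $\mathcal N$ consist of the atoms $y$ of $\nu$ with $R|a^Ty|<ks$, and put $\delta=\sum_{y\in\mathcal N}|a^Ty|$. There are finitely many possible sets $\mathcal N$. Hence the $V$-distance from $a$ to $E\cap\mathcal N^\perp$ is at most $c_1\delta$, with $c_1$ independent of $a$ and $R$. Since $\delta=O(1/R)$ uniformly, for large $R$ we can normalize the projection of $a$ to get $a'\in\Omega\cap\mathcal N^\perp$ within distance $2c_1\delta$ of $a$.

Now $w(a')\ge\nu(\mathcal N)$, and $\mathrm E\rho(tW)\ge P(|t|W\ge k)=\min(1,|t|/k)$. So there are positive constants $c_2,c_3$, independent of $a$ and $R$, such that

$$\Psi_R(a)\ge\Gamma(a)+\varepsilon(1-\nu(\mathcal N))+c_2R\delta\ge\Psi(a')+(c_2R-c_3)\delta .$$

For large $R$ this gives $\Psi_R(a)\ge b$. Equality forces $\delta=0$, $a=a'$ and $\Psi(a)=b$. Conversely, $\Psi(a)=b$ gives $\Psi_R(a)=b$, because $\Psi_R\le\Psi$. ∎

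Suppose that $r$ minimizing passes computed with $f_\nu$ meet only finitely many sets (1.2), all versions included. By Lemma 2.2 they coincide, for large $R$, with the true passes at the contamination $H_R$.

The next lemma supplies measures that favor a prescribed basis. The construction resembles the independent contamination model of [3].

**LEMMA 2.3.** Let $A$ be nonsingular and $0<\zeta<1$. There is a finitely supported probability $\nu_A$ for which

(1) $w(Ac)=\zeta$ if $c$ has exactly one nonzero entry;

(2) $w(Ac)\le2\zeta^2$ if $c$ has at least two nonzero entries;

(3) $w(Ac)=\zeta^p$ if the entries of $c$ are linearly independent over the rationals.

*Proof.* Take an integer $N\ge\zeta^{-2}$. Let $\xi_1,\dots,\xi_p$ be independent, each equal to 0 with probability $\zeta$ and otherwise uniform on $\{1,\dots,N\}$. Let $\nu_A$ be the law of $A^{-T}\xi$, so that $w(Ac)=P(c^T\xi=0)$. Then (1) and (3) are immediate. In case (2), $\xi$ vanishes on the support of $c$ with probability at most $\zeta^2$. Given any other pattern of zeros, $c^T\xi=0$ has probability at most $1/N$. ∎

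## 3. The Maximizing and Average Procedures

A single contaminating distribution defeats both procedures when the unit of one variable is changed. Let $e_1,\dots,e_p$ be the standard basis.

**THEOREM 3.1.** Let $\Sigma_\eta=\operatorname{diag}(1,\dots,1,\eta)$, and let $H$ be the law of $We_p$, where $P(W>x)=1/(1+x)$ for $x\ge0$. Fix $r\ge1$, and let $V_\eta$ be any version of $\hat\Sigma_M^{(r)}$ or $\hat\Sigma_A^{(r)}$ at $(1-\varepsilon)F_{\Sigma_\eta}+\varepsilon H$. Then $\kappa(V_\eta^{-1}\Sigma_\eta)$ and $\varphi(V_\eta^{-1}\Sigma_\eta)$ tend to infinity as $\eta\downarrow0$. Hence $K=L=\infty$ for both estimators.

*Proof.* For $t\ge0$ put

$$h(t)=\mathrm E\rho(tW)=\int_0^k\frac{t}{t+z}\,d\rho(z).$$

For $0\le t<t'\le t_0$,

$$h(t')-h(t)\ge(t'-t)\int_0^k\frac{z}{(t_0+z)^2}\,d\rho(z), \tag{3.1}$$

and the last integral is positive. For $\eta\ge0$ put $\sigma_\eta(a)^2=a^T\Sigma_\eta a$. Define $f_\eta(a)$ by (2.2) if $\sigma_\eta(a)>0$, and put $f_\eta(a)=0$ otherwise. The proof of Lemma 2.1 gives (2.1) for $f_\eta$, and also joint continuity in $(\eta,a)$. The function $f_0$ vanishes only on the line through $e_p$.

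We claim that a maximizing pass for $f_0$ from any $V\succ0$ has a positive definite output. Otherwise some $a_i$ is parallel to $e_p$. Since $s^2=f_0(a_1)>0$, we have $i>1$, and so $a_1^TVe_p=0$. Put $z=|a_1^Te_p|$. For $x>0$ let $a(x)=a_1\pm xe_p$, with the sign chosen so that $|a(x)^Te_p|=z+x$. Then $\sigma_0(a(x))=\sigma_0(a_1)$, and maximality of $a_1$ gives

$$f_0(a(x))\le s_x^2,\qquad\text{where } s_x^2=s^2(1+x^2e_p^TVe_p).$$

By (2.2), (3.1) and the Lipschitz property of $g$, there is $c>0$ such that, as $x\downarrow0$,

$$b\ \ge\ (1-\varepsilon)\,g\Big(\frac{s_x}{\sigma_0(a_1)}\Big)+\varepsilon\,h\Big(\frac{z+x}{s_x}\Big)\ \ge\ b+cx-O(x^2).$$

This contradiction proves the claim.

Now take any sequence $\eta\downarrow0$, and suppose that the inputs to some pass converge to $V\succ0$, as they do for the first pass. Along a subsequence the chosen bases converge, and so do the outputs. By joint continuity, the limit of the maximizing passes is a maximizing pass for $f_0$ from $V$, so its output is positive definite. The same holds for average passes, whose output dominates half the maximizing output.

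After $r$ such steps, $V_\eta$ converges along a subsequence to a positive definite matrix. Then $V_\eta^{-1}\Sigma_\eta$ converges to a singular matrix with positive trace, so $\kappa$ and $\varphi$ diverge. Since the original sequence was arbitrary, the theorem follows. ∎

## 4. The Minimizing Procedure

For a positive definite $B$, let $B_{\mathcal I}$ be the principal submatrix on an index set $\mathcal I$, and write $B_{[i]}$ when $\mathcal I$ consists of $i$ and all later indices. The pivots are

$$\Delta_i(B)=\frac{\det B_{[i]}}{\det B_{[i+1]}}=\frac1{(B_{[i]}^{-1})_{11}}\le B_{ii},$$

where an empty determinant is 1. Their product is $\det B$.

**LEMMA 4.1.** Under (1.1), consider a minimizing pass from any $V\succ0$ to $V'$. Put $B=uA^T\Sigma A$ and $C=D^{-1/2}BD^{-1/2}$. These matrices have the eigenvalues of $uV^{-1}\Sigma$ and $uV'^{-1}\Sigma$, respectively, and

(1) $d_1\le\dots\le d_p$, $\ B_{ii}\le\gamma d_i$ and $B_{[i]}\succeq d_iI$;

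(2) $C_{ii}\le\gamma$, $\ \Delta_i(C)\ge1$ and $C_{[i]}\succeq(d_i/d_p)I$.

*Proof.* The statement on eigenvalues follows from (1.3). The $d_i$ are minima over decreasing sets. The lower bound in (2.1) gives $B_{ii}\le\gamma d_i$. For a unit vector $c$ supported on $\{i,\dots,p\}$, the upper bound gives $d_i\le f(Ac)\le c^TBc$. This proves (1). For (2), note that $C_{ii}=B_{ii}/d_i$, that $\Delta_i(C)=\Delta_i(B)/d_i\ge\lambda_{\min}(B_{[i]})/d_i$, and that $C_{[i]}\succeq d_iD_{[i]}^{-1}$. ∎

We next find matrices for which all the pivot bounds are nearly attained together. For $\theta>1$, call a positive definite $B$ $\theta$-ADMISSIBLE if

$$\theta\,\lambda_{\min}(B_{\mathcal I})>\min_{i\in\mathcal I}B_{ii}\qquad\text{for every nonempty }\mathcal I .$$

This is an open condition. It holds for positive diagonal matrices, and it is preserved by positive multiples and direct sums. Write $\operatorname{cor}B$ for the correlation matrix of $B$.

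**LEMMA 4.2.** Let $1<\tau<\theta$. There is $q>\tau$ with the following property. For $n\ge2$ and $0\le x\le1$, let $J_n(x)$ be the symmetric $n\times n$ matrix with diagonal entries $\mu_i=q^{i-n}$, with entries

$$x\sqrt{\mu_i\beta_i},\qquad \beta_i=(\tau-1)\tau^{i-n},$$

in positions $(i,n)$ and $(n,i)$ for $i<n$, and with zeros elsewhere. Then

(1) $J_n(x)$ is $\theta$-admissible;

(2) $\operatorname{cor}J_n(x)$ has eigenvalues $1\pm x\sqrt{1-\tau^{1-n}}$ and $n-2$ ones;

(3) the eigenvalues of $J_n(x)$ lie in $[q^{1-n}/\theta,\,2]$.

*Proof.* Since $\lambda_{\min}$ is concave, it suffices to prove (1) for $x=1$. Since the diagonal increases, it suffices to show that $J_n(1)_{[i]}-(\mu_i/\theta)I\succ0$ for each $i<n$. Deleting the last row and column of this matrix leaves a positive diagonal matrix. Using $\sum_{j=i}^{n-1}\beta_j=1-\tau^{i-n}$, we find that the Schur complement is

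$$\tau^{i-n}-\frac{\mu_i}{\theta}-\sum_{j=i}^{n-1}\frac{\beta_j}{\theta q^{j-i}-1}\ \ge\ \tau^{i-n}\Big[1-\frac{\tau}{\theta q}-(\tau-1)\sum_{l\ge0}\frac{\tau^l}{\theta q^l-1}\Big].$$

The bracket does not involve $i$ or $n$, and it tends to $1-(\tau-1)/(\theta-1)>0$ as $q\to\infty$. This proves (1).

The correlation matrix is the identity plus a border of squared length $x^2(1-\tau^{1-n})$, which gives (2). In (3), the lower bound follows from (1), and the upper bound from (2) and $\mu_i\le1$. ∎

**THEOREM 4.1.** For every $p\ge2$,

$$L(\hat\Sigma_m)=\gamma-\frac{\gamma-1}{p}, \tag{4.1}$$

and $K=K(\hat\Sigma_m)$ satisfies

$$(\gamma+1)^2\gamma^{p-2}\ \le\ K+2+\frac1K\ \le\ 4\Big(\gamma-\frac{\gamma-1}p\Big)^p\ \le\ \frac4e\,(\gamma+1)^2\gamma^{p-2}. \tag{4.2}$$

The lower bounds require only contaminations supported on a ray.

*Proof.* Take $C$ from Lemma 4.1 and put $c=C_{pp}\in[1,\gamma]$. Then $\det C\ge c$ and $\operatorname{tr}C\le(p-1)\gamma+c$. The function $((p-1)\gamma+c)^p/c$ decreases on $[1,\gamma]$. Hence

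$$\varphi(C)\le\frac{(p-1)\gamma+1}{p},$$

which is the upper bound in (4.1).

Next, replace the two extreme eigenvalues of $C$ by their mean and apply the arithmetic-geometric mean inequality. This gives the trace-determinant bound of [15],

$$\kappa(C)+2+1/\kappa(C)\le4\varphi(C)^p,$$

and hence the middle inequality of (4.2). For the last inequality put $x=1/\gamma$, and use $(1-(1-x)/p)^p\le e^{x-1}$ and $e^x\le(1+x)^2$.

For the lower bounds take $\theta=\gamma$, $1<\tau<\gamma$, $\Sigma=J_p(1)$, and let $\nu$ be the point mass at $e_p$. Then $f_\nu=\ell\sigma^2$ on $e_p^\perp$, and $f_\nu=u\sigma^2$ elsewhere. Fix $i<p$ and consider unit vectors in the span of $e_i,\dots,e_p$. Among those in $e_p^\perp$, the minimum is $\ell\mu_i$, attained only at $\pm e_i$. For all the others, admissibility gives

$$f_\nu\ge u\,\lambda_{\min}(\Sigma_{[i]})>u\mu_i/\gamma=\ell\mu_i .$$

So the pass chooses $e_1,\dots,e_p$, up to sign, and $D=\operatorname{diag}(\ell\mu_1,\dots,\ell\mu_{p-1},u)$. By Lemma 2.2 the same is true at $H_R$ for large $R$.

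The resulting $C$ has diagonal $(\gamma,\dots,\gamma,1)$ and a border of squared length $\gamma(1-\tau^{1-p})$. Thus $p-2$ of its eigenvalues equal $\gamma$. The other two have sum $\gamma+1$ and product $\gamma\tau^{1-p}$. It follows that

$$\operatorname{tr}C=(p-1)\gamma+1,\qquad \det C=\Big(\frac\gamma\tau\Big)^{p-1},\qquad \kappa(C)+2+\frac1{\kappa(C)}\ge\frac{(\gamma+1)^2\tau^{p-1}}{\gamma}.$$

Let $\tau\uparrow\gamma$. ∎

Placing remote outliers on a wrong hyperplane is the device used in [13] to find the bias of an S-estimator of regression. Here one ray of outliers misleads all $p-1$ searches. The errors multiply, much as they do in Kahan's example for pivoted factorizations [8].

## 5. Repeated Minimizing Passes

After one pass, the trace and determinant bounds leave room for only a few very small eigenvalues of $V^{-1}\Sigma$. This limits the number of steps in which the next pass can accumulate exponential error.

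**THEOREM 5.1.** Under (1.1), let $V_r$ result from $r\ge1$ minimizing passes starting at any $V_0\succ0$. Then

$$\kappa(V_r^{-1}\Sigma)\le(e\gamma p)^{3r}\,\gamma^{\,r p^{1/r}} .$$

*Proof.* Let $C_t$ be the matrix $C$ of Lemma 4.1 for pass $t$. Its largest eigenvalue is at most its trace, hence at most $p\gamma$. Put

$$\Phi(\eta,C)=\log\det(I+\eta C^{-1})=\sum_i\log\frac{\Delta_i(C+\eta I)}{\Delta_i(C)} .$$

By Lemma 4.1(2), each summand is at most $\log(\gamma+\eta)\le\log\gamma+\eta$. The summands with $i>j$ add up to $\Phi(\eta,C_{[j+1]})\le p\eta d_p/d_{j+1}$. So, for $0<\eta\le1/p$ and $0\le j\le p$,

$$\Phi(\eta,C)\le j\log\gamma+1+p\eta\,d_p/d_{j+1}, \tag{5.1}$$

where the last term is omitted if $j=p$. Define

$$\alpha=p^{1/r}\log\gamma,\qquad \eta_1=\frac1p,\qquad \eta_{t+1}=\frac{\eta_te^{-\alpha}}{\gamma^2p^3},\qquad \Phi_t=\Phi(\eta_t,C_t).$$

Taking $j=p$ in (5.1) gives $\Phi_1\le p\log\gamma+1$.

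Consider pass $t+1$, whose matrix $B$ has the eigenvalues of $C_t$. Put $\delta=\eta_te^{-\alpha}/(p\gamma)$, and let $j$ be the number of $d_i$ smaller than $\delta$. The leading $j\times j$ block of $B$ has trace at most $p\gamma\delta=\eta_te^{-\alpha}$. By interlacing, $C_t$ has at least $j$ eigenvalues not exceeding $\eta_te^{-\alpha}$. Therefore $j\alpha\le\Phi_t$.

Moreover $d_p\le B_{pp}\le p\gamma$, and $d_{j+1}\ge\delta$ if $j<p$. Since $p^2\gamma\,\eta_{t+1}=\delta$, (5.1) yields

$$\Phi_{t+1}\le p^{-1/r}\Phi_t+2 .$$

Hence $\Phi_r\le\alpha+2r-1$. Finally, $\Phi_r\ge\log(\eta_r/\lambda_{\min}(C_r))$, so

$$\log\kappa(C_r)\le\log(p\gamma)+\Phi_r-\log\eta_r\le r\alpha+(2r-1)\log(e\gamma)+(3r-1)\log p. \qquad∎$$

We now show that the exponent $1/r$ cannot be improved. By Lemma 4.2, a pass can turn a block of size $n$ into one eigenvalue that is exponentially small in $n$. From $n$ such blocks we can assemble the spectrum of a bad block for the next pass. Thus $r$ passes can be misled in a dimension of order $n^r$.

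**LEMMA 5.1.** Let $\theta,\tau,q$ be as in Lemma 4.2, and let $N$ be a positive integer with $\tau^N\ge2\theta q$. If $n\ge2$ and $p\ge N^{r(r-1)/2}n^r$, there are $p\times p$ matrices $B_1,\dots,B_r$ such that

(1) $B_{t+1}$ has the same eigenvalues as $\operatorname{cor}B_t$, for $t<r$;

(2) each $B_t$ is $\theta$-admissible, has a diagonal entry smaller than $\tau^{1-n}$, and satisfies $\lambda_{\max}(\operatorname{cor}B_t)<2$;

(3) $\lambda_{\min}(\operatorname{cor}B_r)<\tau^{1-n}$.

*Proof.* Put $n_t=N^{r-t}n$. We construct, backwards in $t$, matrices $P_t$ that are direct sums of blocks $\frac12J_{n_t}(x)$. Start with $P_r=\frac12J_n(1)$.

Suppose $P_{t+1}$ is given. By Lemma 4.2(3) and the choice of $N$, each of its eigenvalues $\lambda$ satisfies

$$1\ge\lambda\ge q^{1-n_{t+1}}/(2\theta)\ge\tau^{1-n_t}.$$

As $x$ runs from 0 to 1, the least eigenvalue of $\operatorname{cor}J_{n_t}(x)$ runs from 1 to $1-\sqrt{1-\tau^{1-n_t}}<\tau^{1-n_t}$. So it equals $\lambda$ for some $x$. Let $P_t$ contain one such block for each eigenvalue of $P_{t+1}$, counted with multiplicity. The spectrum of $\operatorname{cor}P_t$ then contains that of $P_{t+1}$, and $P_1$ has size $n_1\cdots n_r\le p$.

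Let $B_1$ be the direct sum of $P_1$ and an identity matrix. Given $B_t$, let $B_{t+1}$ be the direct sum of $P_{t+1}$ and the diagonal matrix formed from the remaining eigenvalues of $\operatorname{cor}B_t$. Then (1) holds by construction, and (2) and (3) follow from Lemma 4.2. ∎

**THEOREM 5.2.** For each $r\ge1$ there are $c>0$ and $p_0$, depending only on $r,\rho,b,G,\varepsilon$, such that

$$K(\hat\Sigma_m^{(r)})\ge\exp(c\,p^{1/r})\qquad(p\ge p_0).$$

Together with Theorem 5.1, this shows that $\log K(\hat\Sigma_m^{(r)})$ is of exact order $p^{1/r}$ as $p\to\infty$.

*Proof.* We must find one contamination that steers all $r$ passes. Put

$$\omega=\frac2{r(r+1)},\qquad \zeta=\frac\omega4,\qquad \theta=\min_{0\le w\le1-\zeta^2}\frac{v(w)}{v(w+\zeta^2)}>1,\qquad \tau=\sqrt\theta .$$

These constants, and the corresponding $q$ and $N$, do not depend on $p$. Take the largest $n$ permitted by Lemma 5.1. It is of order $p^{1/r}$, and we suppose $p$ so large that $\tau^{n-1}\ge2^r\gamma$. Let $\Sigma$ be the first matrix supplied by that lemma.

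*The bases.* For orthogonal matrices $Q_1,\dots,Q_r$, define

$$A_1=Q_1,\qquad B_t=A_t^T\Sigma A_t,\qquad A_{t+1}=A_t(\operatorname{diag}B_t)^{-1/2}Q_{t+1}.$$

Then $B_{t+1}=Q_{t+1}^T(\operatorname{cor}B_t)Q_{t+1}$. By Lemma 5.1(1), some choice of the $Q_t$ reproduces the matrices of that lemma. Its properties (2) and (3) therefore hold on a nonempty open set of choices.

For almost every choice under Haar measure we also have

$$\text{each column of }A_s^{-1}A_t\text{ has rationally independent entries, for all }s\ne t. \tag{5.2}$$

To see this, let $s<t$ and condition on $Q_1,\dots,Q_{t-1}$. Then $A_s^{-1}A_t=PQ_t$ with $P$ fixed and nonsingular. For each nonzero rational vector $z$, both $z^TPQ_te_i$ and $z^TQ_t^TP^{-1}e_i$ are almost surely nonzero.

Fix a choice satisfying (2), (3) and (5.2). Put $U_0=I$, and define $U_t$ by $A_t^TU_tA_t=\operatorname{diag}B_t$. Then $A_t^TU_{t-1}A_t=I$. For $t\ge1$ the diagonal entries of $B_{t+1}$ are smaller than 2, so

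$$U_{t+1}\preceq2U_t\qquad(1\le t<r). \tag{5.3}$$

*The contamination.* With the measures of Lemma 2.3, form the probability

$$\nu=\sum_{t=1}^r(r+1-t)\,\omega\,\nu_{A_t}.$$

By (5.2), on every column of $A_t$ the function $w$ takes the value

$$w_t=\zeta^p+(r+1-t)\,\omega\,(\zeta-\zeta^p).$$

Here $\omega(\zeta-\zeta^p)\ge3\zeta^2$. On a direction parallel to no column of any $A_s$, we have $w\le2\zeta^2$. Consequently

$$w(a)\le w_t-\zeta^2\quad\text{if $a$ is parallel to no column of }A_1,\dots,A_t. \tag{5.4}$$

*The passes.* We claim that a minimizing pass for $f_\nu$ from $U_{t-1}$ chooses the columns of $A_t$, up to sign and order. Suppose it has done so thus far, and let $\mathcal I$ index the unused columns. The least value of $f_\nu$ on these columns is

$$f_*=v(w_t)\min_{i\in\mathcal I}(B_t)_{ii}.$$

Let $a$ lie in their span, with $a^TU_{t-1}a=1$, and let it be parallel to none of them. There are two cases.

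If (5.4) applies to $a$, admissibility gives

$$f_\nu(a)\ge\theta\,v(w_t)\,\lambda_{\min}((B_t)_{\mathcal I})>f_* .$$

Otherwise $a$ is parallel to a column of some $A_s$ with $s<t$. By (5.2), all its coordinates in the basis $A_t$ are nonzero. So $\mathcal I=\{1,\dots,p\}$, and $f_*<u\tau^{1-n}$ by property (2). By (5.3), $1=a^TU_{t-1}a\le2^ra^TU_sa=2^ra^T\Sigma a$. Hence

$$f_\nu(a)\ge\ell\,2^{-r}\ge u\tau^{1-n}>f_* .$$

This proves the claim, and the output of the pass is $v(w_t)U_t$. Scalar multiples of an input give the same output, so $r$ passes from $I$ end at $V_r=v(w_r)U_r$. They meet only finitely many sets (1.2). By Lemma 2.2, $V_r$ is therefore the value of $\hat\Sigma_m^{(r)}$ at the contamination $H_R$, for large $R$.

A correlation matrix has an eigenvalue at least 1, so property (3) gives

$$\kappa(V_r^{-1}\Sigma)=\kappa(\operatorname{cor}B_r)>\tau^{n-1}. \qquad∎$$

Finally, no number of passes removes the dependence on the dimension.

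**THEOREM 5.3.** There is $\beta>0$, depending only on $\rho,b,G,\varepsilon$, such that for all $r\ge1$ and $p\ge2$,

$$K(\hat\Sigma_m^{(r)})\ge1+\beta p .$$

As $p\to\infty$, uniformly in $r\ge\log p/\log\log p$,

$$\log K(\hat\Sigma_m^{(r)})=O\big((\log p)^2/\log\log p\big).$$

*Proof.* Choose $\beta>0$ with $1+\beta<v(1/8)/v(1/4)$. Let $\Sigma=I+\beta\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones, and take $\nu=\nu_I$ from Lemma 2.3 with $\zeta=1/4$. Then $f_\nu(\pm e_i)=(1+\beta)v(1/4)$, while $f_\nu\ge v(1/8)$ at every other unit vector. So every pass returns $(1+\beta)v(1/4)I$, and the bias is $\kappa(\Sigma)=1+\beta p$. Lemma 2.2 supplies a proper contamination.

For the second assertion, apply Theorem 5.1 to the last $s=\lceil\log p/\log\log p\rceil$ passes, noting that $p^{1/s}\le\log p$. ∎

## 6. Concluding Comments

(1) These results agree with the breakdown point found in [9], which concerns a fixed $\Sigma$. Indeed, (2.1) gives $\kappa(\hat\Sigma^{-1}\Sigma)\le\gamma\,\kappa(\Sigma)^2$ for each of the three one-pass estimators, so a large bias requires an ill-conditioned model. Only the minimizing procedure has a bound that is uniform in $\Sigma$. Averaging, which did best in the simulations reported in [9], gives up this property.

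(2) The two measures of bias can differ enormously. For Huber's scale with $b=1/2$, a normal model and $\varepsilon=0.1$, one finds $\gamma\approx1.74$. At $p=20$, Theorem 4.1 gives $L(\hat\Sigma_m)\approx1.70$, while $K(\hat\Sigma_m)>10^5$.

(3) Since $g(\sqrt\ell)-g(\sqrt u)=\varepsilon/(1-\varepsilon)$ and $g$ is Lipschitz in $\log s$, we have $\log\gamma\ge c\varepsilon$ with $c>0$ depending only on $\rho$. So $K(\hat\Sigma_m)$ can stay bounded as $p$ grows only if $\varepsilon=O(1/p)$. This is the order of the breakdown bound for affinely equivariant M-estimators [11], which the PP-estimators were designed to overcome.

(4) The upper bounds in Theorems 4.1 and 5.1 use only (2.1) and the existence of the minima. They apply to other scales and to finite samples, with $\gamma$ replaced by the ratio of the supremum to the infimum of $f(a)/\sigma(a)^2$. For an uncontaminated sample $\Sigma^{1/2}Z_1,\dots,\Sigma^{1/2}Z_n$, this ratio does not depend on $\Sigma$. For Huber's scale and fixed $p$ it tends to 1 almost surely, by the uniform convergence of the projected scales (Corollary to Lemma 4.4 of [9]). By (4.2), the shape of the minimizing estimator is then consistent uniformly over all $\Sigma\succ0$.

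(5) Two questions are left open. We have not found the constant multiplying $p^{1/r}$ when $r\ge2$. For very many passes, Theorem 5.3 leaves a gap between linear and quasi-polynomial growth.

## References

[1] Adrover, J.G. (1998), Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution, *Ann. Statist.*, 26, pp. 2301–2320.

[2] Adrover, J.G. and Ruiz, M. (2025), Bias robustness of depth estimators in multivariate settings, arXiv:2505.07383.

[3] Alqallaf, F., Van Aelst, S., Yohai, V.J. and Zamar, R.H. (2009), Propagation of outliers in multivariate data, *Ann. Statist.*, 37, pp. 311–331.

[4] Croux, C., Dehon, C. and Yadine, A. (2010), The k-step spatial sign covariance matrix, *Adv. Data Anal. Classif.*, 4, pp. 137–150.

[5] Croux, C. and Ruiz-Gazen, A. (2005), High breakdown estimators for principal components: the projection-pursuit approach revisited, *J. Multivariate Anal.*, 95, pp. 206–226.

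[6] Cui, H., He, X. and Ng, K.W. (2003), Asymptotic distributions of principal components based on robust dispersions, *Biometrika*, 90, pp. 953–966.

[7] Jambulapati, A., Kumar, S., Li, J., Pandey, S., Pensia, A. and Tian, K. (2024), Black-box k-to-1-PCA reductions: theory and applications, *Conference on Learning Theory*, arXiv:2403.03905.

[8] Kahan, W. (1966), Numerical linear algebra, *Canad. Math. Bull.*, 9, pp. 757–801.

[9] Li, G. and Chen, Z. (1981), Robust projection pursuit estimator for dispersion matrices and principal components, Research Report PJH-11, Dept. of Statistics, Harvard Univ.

[10] Li, G. and Chen, Z. (1985), Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo, *J. Amer. Statist. Assoc.*, 80, pp. 759–766.

[11] Maronna, R.A. (1976), Robust M-estimators of multivariate location and scatter, *Ann. Statist.*, 4, pp. 51–67.

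[12] Maronna, R.A., Stahel, W.A. and Yohai, V.J. (1992), Bias-robust estimators of multivariate scatter based on projections, *J. Multivariate Anal.*, 42, pp. 141–161.

[13] Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989), Min-max bias robust regression, *Ann. Statist.*, 17, pp. 1608–1630.

[14] Martin, R.D. and Zamar, R.H. (1993), Bias robust estimation of scale, *Ann. Statist.*, 21, pp. 991–1017.

[15] Merikoski, J.K., Urpala, U., Virtanen, A., Tam, T.-Y. and Uhlig, F. (1997), A best upper bound for the 2-norm condition number of a matrix, *Linear Algebra Appl.*, 254, pp. 355–365.

[16] Patak, Z. (1990), Robust principal component analysis via projection pursuit, Thesis, Univ. of British Columbia.
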